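# Pontryagin Differences of Polytope Collections: The Worst-Case Number of Pieces in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-based controller synthesis for disturbed linear systems repeatedly forms the Pontryagin difference $X'-W$ of a union $X'$ of $N$ polytopes in $\mathbb R^n$ and a disturbance polytope $W$. Zhong, Zamani, and Caccamo left open how many polytopes, with how many hyperplanes each, are needed to describe this set. Fix $n\ge2$, the dimension $k\ge1$ of $W$, and a bound of at least $4n$ on the number of hyperplanes of each given polytope. We prove that the worst-case number of polytopes is $\Theta(N^{k(n-2)+n})$, which is $\Theta(N^{n(n-1)})$ when $W$ has non-empty interior, and that $O(N^{n-1})$ hyperplanes per polytope suffice. The lower bound counts connected components, so merging polytopes cannot avoid it. It also holds for the maximal controlled invariant set of a controllable system whose backward iteration reaches its fixed point in one step. When $W$ is the unit cube, we obtain a lower bound with exponent $n^2-O(n^{3/2})$.

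## 1. Introduction

Set-based methods synthesize correct-by-construction controllers without gridding the state set. Zhong, Zamani, and Caccamo [1] extended the backward iteration of Bertsekas [2] to $\omega$-regular properties through hybrid controlled invariant (HCI) sets. The automaton makes their iterates unions of polytopes, even when every labeled region is convex.

Their complexity analysis [1, Theorem 5.3] assumes $W=\{\mathbf 0_n\}$. In that case, the predecessor of a union of $N$ polytopes has at most $N$ convex pieces. With disturbances, one must first form $X'-W$, and [1, Section 5] poses the size of this set as an open problem. In this paper, we determine the exact order of the worst-case number of pieces. This shows how far that one-step estimate can be extended to disturbed systems.

### 1.1. Related Works

Algorithms for Pontryagin differences and predecessors of unions of polytopes are given in [3, 4]. When the dimension is part of the input, hardness results are known for differences of constrained zonotopes [5] and for checking controlled invariance [6]. These results do not determine the growth in $N$.

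The closest results concern translational motion planning. The set $X'-W$ consists of the placements of $W$ that avoid the complement of $X'$. If $X'$ is defined by $h$ hyperplanes, this complement can be divided into $M=O(h^n)$ convex obstacles of constant complexity.

For a moving polytope of constant complexity, the free space has complexity $O(M)$ in the plane [7] and $O(M^2\log M)$ in $\mathbb R^3$ [8], improved to $O(M^2)$ for a box in [9]. In $\mathbb R^3$, it can be decomposed into $O(M^{2+\varepsilon})$ simple cells [10]. The restriction on the moving polytope matters, since an unrestricted convex body can produce $\Theta(M^3)$ components [11]. For $n\ge4$ and a general full-dimensional polytope, we know of no published bound on the number of convex pieces below $O(M^n)=O(h^{n^2})$.

We borrow three ideas from this literature:

- Crossing families of closely spaced obstacles are a standard source of lower bounds [8, 11, 12].
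- Cutting along reflex faces to obtain convex pieces is due to Chazelle [13] and Aronov and Sharir [14].
- Counting local extrema through the mergers of components in a sweep is used, for example, in [15].

We prove the versions needed here.

### 1.2. Contribution

For $n\ge2$ and $1\le k\le n$, put
$$\gamma=\gamma(n,k):=k(n-2)+n .$$

We construct a fixed $k$-dimensional polytope $W$ for which $X'-W$ can have $\Omega(N^\gamma)$ connected components. For $k=n$, this polytope can be chosen arbitrarily close to the unit cube. Conversely, for every $k$-dimensional polytope $W$, the set $X'-W$ is a union of $O(h^\gamma)$ polytopes with $O(h^{n-1})$ hyperplanes each. The constants depend on $n$ and on the number of facets of $W$. There are no logarithmic factors and no general position assumptions.

We also give a lower bound for the cube itself and transfer the main lower bound to HCI sets. All bounds concern a single backward step. We do not claim that the hyperplane bound or the exponent for the cube is optimal.

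### 1.3. Organization

Section 2 formulates the problem. Sections 3 and 4 present the lower and upper bounds. Section 5 applies them to a synthesis problem and compares them with existing results, and Section 6 concludes. The proofs are in the Appendix.

## 2. Notations and Preliminaries

### 2.1. Notations

We write $\mathbb B^n=[-1,1]^n$, and $e_j$ for the unit vectors. The Minkowski sum is $Y+W$, and the Pontryagin difference is $Y-W:=\{x\mid x+W\subseteq Y\}$. The number of connected components of $Y$ is $\mathsf{cc}(Y)$.

A *polytope* is a bounded intersection of finitely many closed half-spaces, and a *P-collection* is a finite union of polytopes. Following [1], $\mathsf{num}(X')$ is the number of polytopes in a P-collection $X'$, and $\mathsf{larg}(X')$ is the largest number of hyperplanes defining one of them. Every representation satisfies $\mathsf{num}(X')\ge\mathsf{cc}(X')$.

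A *flat* is an affine subspace. The flats of a hyperplane arrangement are the non-empty intersections of its hyperplanes, and its *cells* are its full-dimensional faces.

### 2.2. Systems and HCI Sets

We consider systems $x^+=Ax+Bu+w$, with $u\in U$ and $w\in W$ for polytopes $U$ and $W$. The predecessor of $X'$ is
$$pre(X')=\{x\mid Ax\in (X'-W)+(-BU)\}.\tag{2.1}$$

Our examples only need the property "always stay in $Y$". Its automaton has one non-rejecting state. An HCI set is then a set $I\subseteq Y\cap pre(I)$, and the iteration of [1] reads
$$I_0=Y,\qquad I_{i+1}=Y\cap pre(I_i).\tag{2.2}$$

We denote the maximal HCI set by $I^*$. We write $I^*_\rho$ for the maximal HCI set obtained after taking the Pontryagin differences of $Y$ and $U$ with the cube of radius $\rho$. The accuracy guarantee of both approximation schemes in [1, Theorems 4.7 and 4.10] is that they return an HCI set containing $I^*_\rho$.

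### 2.3. Problem Formulation

**Problem 2.1** ([1, Section 5]). Given a P-collection $X'$ whose polytopes may overlap, bound the number of polytopes needed to represent $X'-W$ and the number of hyperplanes defining each.

For $n=1$, the number of intervals cannot increase. We assume $n\ge2$ from now on.

**Example 1** (Running example). Let $n=2$ and $W=[-1,1]\times\{0\}$. Let $X'$ be the rectangle $[-\frac32,\frac32]\times[0,m^2]$ with a small open hole near each point $(0,l)$, $l=0,\dots,m^2-1$. Each hole removes a horizontal strip from $X'-W$, so $\mathsf{cc}(X'-W)\ge m^2$.

## 3. Lower Bounds

### 3.1. Many Holes from Few Polytopes

The first step is to flatten a $d$-dimensional grid of holes onto a line.

**Lemma 3.1.** *Let $a,v\in\mathbb R^d$, $m\in\mathbb N_{\ge1}$, and $\varepsilon>0$. There are non-empty open sets $O_0,\dots,O_{m^d-1}$ such that $O_l$ lies within distance $\varepsilon$ of $a+lv$, and $\mathbb R^d\setminus\bigcup_lO_l$ is a union of $d(m+1)$ closed slabs and half-spaces.*

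**Example 1** (continued). By Lemma 3.1, the perforated rectangle can be chosen as a union of only $2(m+1)$ polygons.

### 3.2. A Worst-Case Disturbance Set

The second step is to make $n-1$ rows of holes cut $X'-W$ in independent directions. For this, we add shallow creases to a cube.

**Definition 3.2.** Let $1\le k\le n$ and $0<\eta\le\frac14$. Put $c_1=0$ and $c_j=j/(n+1)$ for $2\le j\le n$. For $w\in\mathbb R^k$ and $1\le j<k$, define
$$g_j(w)=\begin{cases}|w_1|-(1+w_k)/\eta,&j=1,\\[2pt] |w_j|-(1-w_k)/\eta+2c_jw_1-c_j^2,&j\ge2.\end{cases}$$
Set $W_\eta=\{w\in\mathbb B^k\mid g_j(w)\le0\text{ for }1\le j<k\}$ and $W=W_\eta\times\{\mathbf 0_{n-k}\}$.

This polytope is defined by at most $4n$ hyperplanes. Since $2c_jw_1-c_j^2\le w_1^2$, it satisfies $(1-2\eta)\mathbb B^k\subseteq W_\eta\subseteq\mathbb B^k$.

**Theorem 3.3.** *Let $W$ be as in Definition 3.2. For every $m\ge1$, there is a P-collection $X'\subseteq2\mathbb B^n$ with*
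$$\mathsf{num}(X')\le n(n-1)(m+1),\qquad \mathsf{larg}(X')\le2n+2,\qquad \mathsf{cc}(X'-W)\ge m^{\gamma(n,k)}.$$

Each of the $k-1$ creases meets a row of $m^k$ holes. Each of the $n-k$ directions transverse to $W$ is cut by a row of $m^{k+1}$ holes. The exponents add up to $k(k-1)+(k+1)(n-k)=\gamma$.

### 3.3. Box Disturbances

The case studies of [1] use boxes as disturbance sets. Its contraction-based scheme also starts by subtracting a cube, even when there is no disturbance. The exponent remains $(1-o(1))n^2$ in this case.

**Theorem 3.4.** *Fix $n\ge3$ and let $b=\lceil\sqrt n\,\rceil$. For every $m\ge1$, there is a P-collection $X'$ with $\mathsf{num}(X')=O(m)$, $\mathsf{larg}(X')=O(1)$, and*
$$\mathsf{cc}(X'-\mathbb B^n)\ge m^{(n-b)(n-b+2)}.$$

The results of this section are proved in Appendix A.1.

## 4. A Matching Upper Bound

**Theorem 4.1.** *Let $X'\subset\mathbb R^n$ be a P-collection defined by $h$ hyperplanes in total, and let $W$ be a polytope of dimension $k\ge1$. Then $X'-W$ has a representation with*
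$$\mathsf{num}(X'-W)=O\big(h^{\gamma(n,k)}\big),\qquad \mathsf{larg}(X'-W)=O(h^{n-1}).$$
*The constants depend only on $n$ and the number of facets of $W$.*

The proof is in Appendices A.2 and A.3. Informally, a vertex of $X'-W$ is fixed by $n$ contacts between $x+W$ and the complement of $X'$. Each contact is specified by $k$ hyperplanes, and at most $n-k$ contacts need one more. Direct counting therefore gives the exponent $kn+(n-k)$.

We save one contact by letting $W$ grow from a point. Up to a term that is easy to count, components can then be charged to placements with two non-smooth contacts. Such placements have at most $n-1$ contacts, which gives $k(n-1)+(n-k)=\gamma$.

Combining Theorems 3.3 and 4.1 settles the first part of Problem 2.1.

**Corollary 4.2.** *Fix $n\ge2$, $1\le k\le n$, and $p\ge4n$. Consider all unions $X'$ of at most $N$ polytopes and all $k$-dimensional polytopes $W$, each polytope defined by at most $p$ hyperplanes. The worst-case minimum number of polytopes representing $X'-W$ is $\Theta(N^{k(n-2)+n})$.*

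By (2.1), $pre(X')$ is also a union of $O(h^\gamma)$ convex polyhedra.

## 5. Case Study

### 5.1. An Invariance Problem

One could hope that the growth affects only an intermediate set. The next result, proved in Appendix A.4, shows that it can persist in the final answer.

**Theorem 5.1.** *Let $W$ be as in Definition 3.2, $A=\frac1{10}\mathbf I_n$, and $B=\mathbf I_n$. For every $m\ge1$, there are an input set $U=\upsilon\mathbb B^n$ with $\upsilon>0$, and a P-collection $Y$ with $\mathsf{num}(Y)\le n(n-1)(m+1)+2$ and $\mathsf{larg}(Y)\le2n+2$, such that:*

1. *the iteration (2.2) satisfies $I_1=I^*$;*
2. *for all sufficiently small $\rho>0$, every HCI set containing $I^*_\rho$ has at least $m^{\gamma(n,k)}$ components. In particular, this holds for $I^*$.*

For $k=n$ and $m=2$, a safe set of $O(n^2)$ polytopes thus has a maximal HCI set that needs at least $2^{n(n-1)}$ polytopes. The removal of redundant hyperplanes and the merging of polytopes suggested in [1, Remark 5.4] cannot reduce this number.

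### 5.2. Comparison with Existing Results

The table gives the number of polytopes for a full-dimensional $W$ with a bounded number of facets. The middle column applies the results of Section 1.1 with $M=O(h^n)$.

| Dimension | Upper bound from earlier work | Worst case |
|---|---|---|
| $n=2$ | $O(h^2)$ [7] | $\Theta(h^2)$ |
| $n=3$ | $O(h^{6+\varepsilon})$ [8, 10] | $\Theta(h^6)$ |
| $n\ge4$ | $O(h^{n^2})$ | $\Theta(h^{n^2-n})$ |

A single disturbance channel gives $\Theta(h^{2n-2})$, and each further channel raises the exponent by exactly $n-2$.

## 6. Conclusion

In fixed dimension and for polytopes of bounded complexity, subtracting a $k$-dimensional disturbance set ($k\ge1$) turns $N$ polytopes into $\Theta(N^{k(n-2)+n})$ in the worst case. The lower bound applies to every method that returns the maximal HCI set as a P-collection. The exact exponent for the cube and the optimal number of hyperplanes per piece remain open.

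## Appendix A. Proof of Statements

### A.1. Proof of Lemma 3.1 and Theorems 3.3 and 3.4

**Proof of Lemma 3.1.** Choose a basis $v_1,\dots,v_d$ with $v_r$ close to $m^{r-1}v$. Write $l=\sum_rl_rm^{r-1}$ in base $m$, and set
$$O_l=\Big\{a+\sum_r\xi_rv_r\ \Big|\ |\xi_r-l_r|<\tau\text{ for all }r\Big\}.$$
If the basis is close enough and $\tau\in(0,\frac12)$ is small enough, $O_l$ lies within $\varepsilon$ of $a+lv$. A point avoids all $O_l$ exactly when some coordinate $\xi_r$ has distance at least $\tau$ from $\{0,\dots,m-1\}$. For each $r$, this condition describes $m+1$ closed slabs and half-spaces. ∎

**Proof of Theorem 3.3.** The polytope $W_\eta$ contains $\pm e_1,\dots,\pm e_k$ and has the origin in its interior. For $j<k$, define
$$r_1=-e_k,\qquad r_j=c_je_1+(1-\eta c_j^2)e_k\quad(j\ge2).$$
Then $g_j(r_j)=0$, and $g_i(r_j)<0$ for $i\ne j$. Indeed, $g_i(r_j)=-(c_i-c_j)^2$ when $i,j\ge2$, and the other cases follow from $\eta\le\frac14$. The only constraint of $\mathbb B^k$ that is tight at any of these points is $w_k\ge-1$ at $r_1$, and it is implied by $g_1\le0$. Hence
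$$W_\eta\text{ coincides with }\{g_j\le0\}\text{ near }r_j.\tag{A.1}$$

We choose first $\sigma>0$ and then $\varepsilon>0$ sufficiently small. Put $L_j=m^k$ for $j<k$, and $L_j=m^{k+1}$ for $j>k$. Put $\sigma_1=\sigma/(16m^k)$, and $\sigma_j=\sigma$ for $j\ge2$. Define
$$D=\{x\mid |x_k|\le\varepsilon,\ 0\le x_j\le L_j\sigma_j\text{ for }j\ne k\}\subseteq\tfrac12\mathbb B^n .$$
The box $\Omega=D+(\mathbb B^k\times\{\mathbf 0_{n-k}\})$ satisfies $\Omega-W=D$.

Call $x\in D$ a *test point* if $x_k=0$ and $x_j/\sigma_j\in\frac12+\mathbb Z$ for all $j\neq k$. There are $\prod_{j\ne k}L_j=m^\gamma$ test points. For $j\ne k$ and $0\le l<L_j$, we construct an open set $T_{j,l}$ and a number $b_{j,l}$ within $\varepsilon$ of $l\sigma_j$ such that:

- **(a)** if $x\in D$ and $x_j=b_{j,l}$, then $x+W$ meets $T_{j,l}$;
- **(b)** if $x$ is a test point, then $x+W$ has positive distance from $T_{j,l}$.

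Write $\bar x=(x_1,\dots,x_k)$.

*Case $j<k$.* Put $\theta_1=\eta\sigma_1/4$, and $\theta_j=-\eta\sigma/4$ for $j\ge2$. Apply Lemma 3.1 in $\mathbb R^k$ to the points $p_l=r_j+\theta_je_k+l\sigma_je_j$. Set $T_{j,l}=O_l\times\mathbb R^{n-k}$ and $b_{j,l}=l\sigma_j$. When $x_k=0$, substitution gives
$$g_j(p_l-\bar x)=|l\sigma_j-x_j|-\sigma_j/4-2c_jx_1 .$$
Moreover, $0\le2c_jx_1\le\sigma_j/8$ on $D$. For small $\varepsilon$, all $x\in D$ and $y\in O_l$ therefore satisfy
$$\big|\,g_j(y-\bar x)-|l\sigma_j-x_j|+\sigma_j/4\,\big|<\sigma_j/5 .$$
If $x_j=l\sigma_j$, then $g_j(y-\bar x)<0$. Since $y-\bar x$ is close to $r_j$, (A.1) gives (a). At a test point, $g_j(y-\bar x)>\sigma_j/20$, which gives (b).

*Case $j>k$.* Apply Lemma 3.1 in $\mathbb R^{k+1}$ to the points $(c_je_1,l\sigma)$. Set $T_{j,l}=\{y\mid(\bar y,y_j)\in O_l\}$, and let $b_{j,l}$ be the last coordinate of some point of $O_l$. Property (a) holds because $c_je_1\in\operatorname{int}W_\eta$ and $\bar x$ is small. Property (b) holds because the $j$-th coordinate is constant on $x+W$.

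Now let $X'=\Omega\setminus\bigcup_{j,l}T_{j,l}$. The $j$-th family lies in the strip $|y_1-c_j|<1/(2n+2)$, and these strips are disjoint. Thus $\Omega$ can be cut into $n-1$ boxes, each meeting only one family. By Lemma 3.1, each box contributes at most $n(m+1)$ polytopes with at most $2n+2$ hyperplanes.

By (b), every test point satisfies $x+W\subseteq\operatorname{int}X'$. By (a), the set $X'-W\subseteq D$ misses all hyperplanes $x_j=b_{j,l}$. Any two test points are separated by one of these hyperplanes, so they lie in different components. ∎

**Proof of Theorem 3.4.** Partition $\{1,\dots,n\}$ into $b\ge2$ non-empty blocks of size at most $b$. Call an index *active* if it is not the last one in its block. There are $n-b$ active indices. Put $L=m^{n-b+2}$, and for small $\sigma>0$ define
$$D=\Big\{x\in nL\sigma\mathbb B^n\ \Big|\ \sum_{a\in\beta}x_a=0\text{ for every block }\beta\Big\},\qquad\Omega=D+\mathbb B^n.$$
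Since $D$ is compact and convex, $\Omega-\mathbb B^n=D$.

For an active index $j$ in a block $\beta$, let $r_j$ have coordinates $1$ on $\beta$ and $j/(n+1)$ elsewhere. These points are distinct. Before choosing $\sigma$, fix disjoint cubes $\Omega_j$ centered at them. Consider the parallel flats
$$\Lambda_{j,l}=\Big\{y\ \Big|\ y_j=1+l\sigma-\tfrac\sigma8,\ \ \sum_{a\in\beta}(1-y_a)=\tfrac\sigma4,\ \ y_a=\tfrac j{n+1}\text{ for }a\notin\beta\Big\}.$$
Their codimension is $d=n-|\beta|+2\ge n-b+2$. Apply Lemma 3.1 in the $d$-dimensional quotient by their common direction space, and let $T_{j,l}$ be the preimage of $O_l$. Then
$$X'=\Omega\setminus\bigcup_{j,l}\,(T_{j,l}\cap\operatorname{int}\Omega_j)$$
is a union of $O(m)$ polytopes with $O(1)$ hyperplanes each.

For $x\in D$ and $y\in\Lambda_{j,l}$, put $t_a=1+x_a-y_a$ for $a\in\beta$. These numbers sum to $\sigma/4$, and $t_j=x_j-l\sigma+\sigma/8$. If $y\in x+\mathbb B^n$, they are non-negative, so $|x_j-l\sigma|\le\sigma/8$. For small $\varepsilon$, the $L^{n-b}$ points of $D$ with all active coordinates in $\{\frac12\sigma,\frac32\sigma,\dots,(L-\frac12)\sigma\}$ therefore belong to $X'-\mathbb B^n$.

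If instead $x\in D$ has $x_j=l\sigma$, choose $y\in\Lambda_{j,l}$ with $t_a=\sigma/(8(|\beta|-1))$ for $a\in\beta\setminus\{j\}$. This point is interior to both $x+\mathbb B^n$ and $\Omega_j$, with a margin independent of $x$. For small $\varepsilon$, it follows that $x\notin X'-\mathbb B^n$. The hyperplanes $x_j=l\sigma$ thus separate the $L^{n-b}$ points into different components. ∎

### A.2. Three Auxiliary Lemmas

We use two standard facts.

- **(F1)** An arrangement of $h$ hyperplanes in $\mathbb R^d$ has $O(h^d)$ faces. Its number of cells is at most the number of subfamilies with linearly independent normals, including the empty one.
- **(F2)** Let $G\subseteq\mathbb R^d$ be open and let $H$ be a hyperplane. Removing one component of $G\cap H$ leaves an open set with at most one more component than $G$, because the removed set is connected and has two sides. The same holds on a sphere, with $H$ an equator.

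**Lemma A.1.** *Let $Z\subseteq\mathbb R^n$ be a closed union of faces of an arrangement $\mathcal H$ that divides every $(n-2)$-flat into at most $T$ cells. Let $R_1,\dots,R_t$ be $(n-2)$-flats with $R_i\subset H_i\in\mathcal H$. Suppose that, for every $z\in Z\setminus\bigcup_iR_i$, the set $Z$ contains a neighborhood of $z$ in some hyperplane through $z$. Then removing a suitable subset of $\bigcup_iH_i$ from $\mathbb R^n\setminus Z$ leaves at most $\mathsf{cc}(\mathbb R^n\setminus Z)+2tT$ disjoint open convex sets.*

**Proof.** Put $G_0=\mathbb R^n\setminus Z$. Obtain $G_i$ from $G_{i-1}$ by removing every component of $G_{i-1}\cap H_i$ whose closure meets $R_i$. Each $G_i$ is an open union of faces of $\mathcal H$.

A removed component contains a cell of the arrangement induced on $H_i$ whose closure meets $R_i$. Every such cell meets one of two flats in $H_i$ that are parallel and close to $R_i$, one on each side. Hence at most $2T$ components are removed at each step, and (F2) gives the count.

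Suppose a component $G$ of $G_t$ is not convex. Shortening a polygonal path gives points $a,b,c$ with $[a,b]\cup[b,c]\subset G$ and $[a,c]\not\subset G$. After extending the two segments slightly, the triangle $abc$ has an interior point outside $G$. The part of the triangle outside $G$ is a compact polyhedral set that avoids $[a,b]\cup[b,c]$. Its convex hull therefore has a vertex $z$ in the interior of the triangle. Thus $z\notin G_t$, and some closed half-disc $\Delta$ centered at $z$ satisfies $\Delta\setminus\{z\}\subset G$.

Every hyperplane through $z$ contains a radius of $\Delta$. If $z\in R_i$, a radius lying in $H_i$ would have been removed at step $i$, a contradiction. Otherwise, either $z\in Z\setminus\bigcup_iR_i$ or $z$ was removed at some step. In both cases, the complement of $G_t$ contains a neighborhood of $z$ in a hyperplane, again a contradiction. ∎

Let $Y$ be a compact polyhedral set with a triangulation, and let $\phi$ be a linear function that is injective on its vertices. For $z\in Y$, let $T_zY$ be the tangent cone, and put
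$$\kappa_Y(z)=\mathsf{cc}\big(T_zY\cap\{\phi>0\}\big).$$
Call $z$ a *peak* if $\kappa_Y(z)=0$. If $T_zY$ is invariant along a line on which $\phi$ is not constant, then $T_zY\cap\{\phi>0\}$ is star-shaped and $\kappa_Y(z)=1$. In particular, $\kappa_Y=1$ away from the vertices.

**Lemma A.2.** *The number of peaks of $Y$ is at most $\mathsf{cc}(Y)+\sum_{z:\,\kappa_Y(z)\ge2}\kappa_Y(z)$.*

**Proof.** Insert the vertices in decreasing order of $\phi$, keeping the subcomplex they span. At a vertex $z$, the part of its link spanned by higher vertices has $\kappa_Y(z)$ components. A peak creates one component. Any other vertex lowers the number of components by at most $\kappa_Y(z)-1$. The final number is $\mathsf{cc}(Y)$. ∎

**Lemma A.3.** *If a P-collection $X'\subset\mathbb R^n$ is defined by $h$ hyperplanes, every compact convex $Q\subseteq X'$ lies in a polytope $P\subseteq X'$ defined by $O(h^{n-1})$ hyperplanes.*

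**Proof.** Work in the affine hull of $Q$, whose dimension $d$ we may assume positive. This costs at most $2n$ further hyperplanes. By the Blaschke selection theorem, there is a compact convex set $P$ of maximum volume with $Q\subseteq P\subseteq X'$.

For each open cell $C$ of the arrangement that misses $X'$, choose a closed half-space containing $P$ and missing $C$. If $\overline C\cap P=\emptyset$, choose it to contain $P$ in its interior. The intersection of these half-spaces is full-dimensional and meets only cells contained in $X'$. It therefore lies in $X'$, and it equals $P$ by maximality.

The half-spaces containing $P$ in their interior are redundant, so it suffices to count the cells $C$ that touch $P$. For small $\varepsilon>0$, all of them meet the boundary of $P_\varepsilon=P+\varepsilon\mathbb B^d$. Choose $\varepsilon$ so that every flat of the arrangement meeting $P_\varepsilon$ meets its interior.

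Let $f_d(h)$ be the largest number of components into which $h$ hyperplanes in such a position cut the boundary of a $d$-dimensional convex body. Radial projection and (F2) give $f_d(h)\le f_d(h-1)+f_{d-1}(h-1)$. Since $f_1\le2$, we obtain $f_d(h)=O(h^{d-1})$. ∎

### A.3. Proof of Theorem 4.1

Translate $W$ so that the origin lies in its relative interior. Put $E=\operatorname{span}W$ and $K=-W$.

**Step 1: Reduction to a generic arrangement.** Let $\mathcal A$ consist of the hyperplanes of $X'$ and those of a box containing $X'$ in its interior. Call $\mathcal A$ *generic* if:

- **(G1)** any $j\le n$ of its hyperplanes meet in codimension $j$, and no $n+1$ have a common point;
- **(G2)** the direction spaces of any flat of $\mathcal A$ and any face of $K$ either span $\mathbb R^n$ or intersect trivially.

For generic $\mathcal A$, we prove the following claim.

> $(*)$ Some $O(h^\gamma)$ convex subsets of $(\operatorname{int}X')-W$ cover a dense subset of it.

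This implies the theorem. Given any $X'$, relax each inequality by $1/i$, and then slightly perturb all coefficients, including those of the box. This gives generic collections $X'_i$ with $X'\subset\operatorname{int}X'_i$ and $X'_i\to X'$ in the Hausdorff distance. The closures of the sets in $(*)$ cover $X'-W$ and lie in $X'_i-W$.

Passing to a convergent subsequence shows that $X'-W$ is a union of $O(h^\gamma)$ compact convex sets $Q$. Apply Lemma A.3 to each $Q+W$. The resulting polytope satisfies $Q\subseteq P-W\subseteq X'-W$, and $P-W$ is obtained by shifting the hyperplanes of $P$.

**Step 2: The case $k=1$.** Apply Lemma A.1 to $Z=\mathbb R^n\setminus\operatorname{int}X'$. Let the $R_i$ be the $O(h^2)$ flats of $\mathcal A$ of codimension two, and choose $H_i\supseteq R_i+E$. Let $\mathcal H$ consist of $\mathcal A$ and the $H_i$. Then $T=O(h^{2(n-2)})$, so we obtain $O(h^n+h^{2n-2})=O(h^\gamma)$ convex sets $Q$.

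If $x\in(\operatorname{int}X')-W$ lies on no $H_i$, then $x+W$ misses every $H_i$ and hence lies in one $Q$. The sets $Q-W$ prove $(*)$. From now on, let $k\ge2$.

**Step 3: Reduction to counting components.** An *obstacle* is a closed cell of $\mathcal A$ that lies in the box and is not contained in $X'$.

For each flat $L$ of $\mathcal A$ with $\operatorname{codim}L\le k+1$ and $L+E\ne\mathbb R^n$, choose a hyperplane containing $L+E$. These form a family $\mathcal V$ of $O(h^{k+1})$ hyperplanes with normals in $E^\perp$. Every flat of larger codimension lies in one of codimension $k+1$. Hence, for every flat $L$ of $\mathcal A$,
$$\text{either }L+E=\mathbb R^n\text{ and }\operatorname{codim}L\le k,\quad\text{or }L+E\text{ lies in a member of }\mathcal V.\tag{A.2}$$

Let $Z$ be the union of the members of $\mathcal V$ and the polytopes $C+K$, over all obstacles $C$. Each face of $C+K$ is the sum of a face of $C$ and a face of $K$. By (A.2), the faces not contained in a member of $\mathcal V$ have only $O(h^k)$ distinct affine hulls.

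Let the $R_i$ be those hulls that have dimension $n-2$, and choose any $H_i\supset R_i$. Let $\mathcal H$ consist of $\mathcal V$, the $H_i$, and the hulls of dimension $n-1$. A point of $Z\setminus\bigcup_iR_i$ lies on a member of $\mathcal V$, or in the relative interior of some $C+K$ or of one of its facets. Thus Lemma A.1 applies.

A subfamily of $\mathcal H$ with independent normals has at most $n-k$ members in $\mathcal V$. By (F1), $T=O(h^{k(n-2)+n-k})$, and so $tT=O(h^\gamma)$.

The complement of $\bigcup_C(C+K)$ is the disjoint union of two open sets: $(\operatorname{int}X')-W$, and the set of $x$ for which $x+W$ lies outside the box. Each convex piece lies in one of them. It therefore remains to prove
$$\mathsf{cc}(\mathbb R^n\setminus Z)=O(h^\gamma).\tag{A.3}$$

**Step 4: Separating and lifting the obstacles.** Choose a sample point in each component of $\mathbb R^n\setminus Z$. Let $\Omega$ be a large box from which a thin open slab around each member of $\mathcal V$ has been removed. Its components are polytopes lying in distinct cells of $\mathcal V$. For small $\delta>0$, we may assume that the box contains every $C+(1+\delta)K$, and that all sample points lie in the compact set
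$$F=\Omega\setminus\bigcup_C\operatorname{int}\big(C+(1+\delta)K\big).$$

Write $\chi_K$ for the support function of $K$. A facet normal $\nu$ of $C+K$ either has $\chi_K(\nu)>0$, or lies in $E^\perp$. In the second case, the facet lies in a member of $\mathcal V$. Hence $(C+K)\cap\Omega\subseteq\operatorname{int}(C+(1+\delta)K)$, so $F$ misses $Z$. The sample points thus lie in distinct components of $F$. From now on, we write $K$ for $(1+\delta)K$.

Shrink the $i$-th obstacle by the factor $1-\tau$ about an interior point, and translate it by a small generic vector $t_i$ that keeps it inside its original open cell. The resulting polytopes $C_i$ are pairwise disjoint. The corresponding compact set $F_\tau$ contains $F$ and converges to it as $\tau\to0$. For small $\tau$, therefore,
$$\mathsf{cc}(\mathbb R^n\setminus Z)\le\mathsf{cc}(F_\tau).$$

With $\nu$ ranging over the unit facet normals of $C_i+K$, define
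$$\hat P_i=\{(x,s)\mid\nu^Tx\le\chi_{C_i}(\nu)+s\chi_K(\nu)\text{ for all }\nu\},\qquad \hat F=(\Omega\times[0,1])\setminus\bigcup_i\operatorname{int}\hat P_i .$$
The section of $\hat P_i$ at height $s\ge0$ is $C_i+sK$, and the section of $\hat F$ at height $1$ is $F_\tau$.

For $z=(x,s)\in\hat F\cap\hat P_i$, let $J_i(z)$ be the set of tight normals. We say that obstacle $i$ *touches* $z$, and that it is *singular* at $z$ if $|J_i(z)|\ge2$. By (G1), a point of $C_i$ lies on at most $2^n$ faces of $C_i$. Hence only $O(1)$ facet normals of $C_i+K$ are maximized at any given point of $C_i$, and $|J_i(z)|=O(1)$.

Suppose $s>0$. The smallest face of $C_i+sK$ containing $x$ has the form $\Phi_i+s\Psi_i$, for faces $\Phi_i$ of $C_i$ and $\Psi_i$ of $K$. The space $N_i=\operatorname{span}J_i(z)$ is the orthogonal complement of its direction space. The tight normals in $\mathbb R^{n+1}$ span
$$\hat N_i=\{(\nu,-\nu^Tw)\mid\nu\in N_i\},\qquad\text{for any }w\in\Psi_i .$$
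Let $\hat N_0$ be spanned by the normals of the constraints of $\Omega\times[0,1]$ that are tight at $z$. Then
$$\hat N_0\text{ and the spaces }\hat N_i\text{ of the touching obstacles form a direct sum.}\tag{A.4}$$
Indeed, evaluating a linear dependence at $z$ gives a non-trivial equation $\sum_i\nu_i^Tt_i=\text{const}$. There are finitely many possible families of tight constraints. Fixing one dependence for each family that has one, generic translations avoid all the resulting equations.

In particular, at most $n+1$ obstacles touch $z$ when $s>0$. When $s=0$, at most one does, by disjointness.

**Step 5: Counting peaks twice.** For each set $J=J_i(z)$ that occurs with $|J|\ge2$, let $Y_{i,J}$ consist of the points of $\hat F\cap\hat P_i$ at which all of $J$ is tight. Let $V$ consist of the points of $\hat F$ at which at least two obstacles are singular and the normals of all tight constraints span $\mathbb R^{n+1}$.

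Triangulate $\hat F$ so that the $Y_{i,J}$ are subcomplexes. Take $\phi(x,s)=s+a^Tx$ with $a$ small and generic. Then $\phi$ is injective on the vertices, and it is non-constant on every positive-dimensional intersection of the constraint hyperplanes. The highest vertex of each component of $F_\tau\times\{1\}$ is a peak of $\hat F$.

The cone $T_z\hat F$ is a union of $O(1)$ convex cones, one for each way of choosing a tight inequality to reverse for every touching obstacle. The same holds for $T_zY_{i,J}$, with choices only for the obstacles other than $i$. Thus all values of $\kappa$ are $O(1)$. They equal $1$ if the tight normals do not span $\mathbb R^{n+1}$. We make two observations.

1. *If $\kappa_{Y_{i,J}}(z)\ge2$, then $z\in V$.* Without a second singular obstacle, the tangent cone would be convex.
2. *If $\kappa_{\hat F}(z)\ge2$ and $z\notin V$, then $z$ is a peak of some $Y_{i,J}$.* Exactly one obstacle $i$ is singular at $z$. For $J=J_i(z)$, the cone $T_zY_{i,J}$ lies in every one of the convex cones that make up $T_z\hat F$. If it contained a vector with $\phi>0$, then $T_z\hat F\cap\{\phi>0\}$ would be star-shaped about that vector, and hence connected.

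Apply Lemma A.2 to $\hat F$ and then to every $Y_{i,J}$. Each point lies in $O(1)$ sets $Y_{i,J}$, so
$$\mathsf{cc}(F_\tau)=O\Big(\mathsf{cc}(\hat F)+\sum_{i,J}\mathsf{cc}(Y_{i,J})+|V|\Big).\tag{A.5}$$

**Step 6: The first two terms of (A.5).** Since $0\in K$, every point of $\hat F$ can move within $\hat F$ straight down to height $0$.

Now let $(x,s)\in Y_{i,J}$ with $s>0$, and write $x=c+sw$ with $c\in C_i$ and $w\in K$. Along the path $(c+s'w,s')$, $0\le s'\le s$, all of $J$ remains tight. The path stays in $\Omega\times[0,1]$, because it moves parallel to $E$ and within $C_i+K$. It avoids every $\operatorname{int}\hat P_j$, because
$$c+s'w\in\operatorname{int}(C_j+s'K)\quad\Longrightarrow\quad x\in\operatorname{int}(C_j+sK).$$
It ends in the face of $C_i$ on which all of $J$ is maximized. The intersection of this face with a component of $\Omega$ is convex, and by disjointness it lies in $Y_{i,J}$ at height $0$.

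Each face of $C_i$ arises from $O(1)$ sets $J$. Also, a component of $\Omega\setminus\bigcup_i\operatorname{int}C_i$ either is a component of $\Omega$ or contains the non-empty intersection of one with a facet of some $C_i$. Up to a constant, both terms are therefore bounded by the number of cells $\Pi$ of $\mathcal V$ plus the number of pairs $(\Pi,\Phi)$ in which $\Phi$ is a closed face of $\mathcal A$ meeting $\Pi$. Here we use that, for small $\tau$, a face of $C_i$ meets a component of $\Omega$ only if the corresponding original face does.

There are $O(h^{(k+1)(n-k)})$ cells $\Pi$. By (A.2), the boundary of $\Phi+E$ lies in $\bigcup\mathcal V$. So if $\Phi$ meets $\Pi$, then $\Pi\subseteq\Phi+E$, and $\Phi$ meets any one fixed $k$-flat $x+E\subseteq\Pi$. By (F1) and (G1), only $O(h^k)$ closed faces do so. Since $k\ge2$, the total is
$$O\big(h^{(k+1)(n-k)+k}\big)=O\big(h^{\gamma-k(k-2)}\big)=O(h^\gamma).$$

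**Step 7: The size of $V$.** Let $z\in V$, so that $s>0$. Choose tight constraints of $\Omega\times[0,1]$ whose normals form a basis of $\hat N_0$. Suppose that $j$ of them come from slabs and that $r$ obstacles touch $z$. Let $L_i$ be the flat of $\mathcal A$ spanned by the original face corresponding to $\Phi_i$, and put $v_i=\dim(N_i\cap E^\perp)$.

The space $N_i\cap E^\perp$ is the orthogonal complement of the direction space of $L_i+E$, so $\operatorname{codim}L_i\le k+v_i$. Two of the spaces $N_i$ have dimension at least two. Applying (A.4) in $\mathbb R^{n+1}$ and in $E^\perp\times\{0\}$ gives
$$j+r\le n-1,\qquad j+\sum_iv_i\le n-k .$$
Consequently,
$$(k+1)j+\sum_i\operatorname{codim}L_i\ \le\ k(j+r)+j+\sum_iv_i\ \le\ k(n-1)+n-k=\gamma.\tag{A.6}$$

Define the *type* of $z$ to be the chosen constraints together with the list of pairs $(L_i,\Psi_i)$. There are $O(h^{k+1})$ slab constraints, $O(1)$ other constraints of $\Omega\times[0,1]$, and $O(h^c)$ flats of codimension $c$. By (A.6), there are $O(h^\gamma)$ types.

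Define the *signature* of $z$ to be its type together with the corresponding obstacles. For given $\tau$ and translations, the signature determines $z$ through a linear system of full column rank, whose matrix does not depend on the perturbation.

Suppose a signature occurs for arbitrarily small $\tau$. Its point then converges to the solution $(x_0,s_0)$ of the unperturbed system, which depends only on the type. In the limit, $x_0=y_i+s_0w_i$, where $w_i\in\Psi_i$ and $y_i\in L_i$ lies in the original $i$-th obstacle. Since $N_i\ne\{0\}$, condition (G2) shows that the direction spaces of $L_i$ and $\Psi_i$ intersect trivially. The type therefore determines $y_i$, and at most $2^n$ cells contain this point.

Hence only $O(1)$ signatures of each type occur for arbitrarily small $\tau$. There are finitely many signatures altogether, so for sufficiently small $\tau$ no others occur, and $|V|=O(h^\gamma)$. With (A.5), this proves (A.3) and the theorem. ∎

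### A.4. Proof of Theorem 5.1

Take $X'$, $D$, and the test points from the proof of Theorem 3.3, and set
$$Y=2\mathbb B^n\ \cup\ (5e_1+X')\ \cup\ 10(5e_1+D).$$
The compact set $X'-W$ misses the finitely many hyperplanes $x_j=b_{j,l}$. Choose $\upsilon\in(0,\frac12]$ so small that
$$R=D\cap\big((X'-W)+\upsilon\mathbb B^n\big)$$
also misses them. The test points then lie in distinct components of $R$.

The first two parts of $Y$ lie in $7\mathbb B^n$. With $u=0$, all their successors lie in $1.7\,\mathbb B^n$.

A state $10(5e_1+\xi)$ with $\xi\in D$ has the successor set $5e_1+\xi+u+W\subseteq5e_1+2\mathbb B^n$. This set lies in $Y$ exactly when $\xi+u\in X'-W$. Therefore
$$I_1=2\mathbb B^n\ \cup\ (5e_1+X')\ \cup\ 10(5e_1+R).$$
This set is controlled invariant, so it equals $I^*$.

Finally, a test point $\xi$ satisfies $\xi\in\operatorname{int}D$ and $\xi+W\subseteq\operatorname{int}X'$. With $u=0$, all trajectories from $10(5e_1+\xi)$ remain in one compact subset of $\operatorname{int}Y$. These $m^\gamma$ states thus belong to $I^*_\rho$ for all small $\rho>0$. They lie in distinct components of $I^*$, and hence in distinct components of every HCI set that contains them. ∎
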